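# A Short Convergence Proof for Completely Positive Factorization via Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this note, we give a short proof of a theorem of Behling, Lara and Oviedo: every accumulation point of their proximal alternating method for completely positive factorization is a KKT point of the underlying least-squares problem. The proof consists of one chain of inequalities and the fact that a limit of symmetric matrices is symmetric. It uses no derivatives, normal cones or first-order conditions for subproblems. It holds for every fixed proximal weight $\beta\ge0$, so it also covers the unregularized method, without the additional hypothesis those authors impose on it.

**Keywords** Completely positive factorization · alternating minimization · orthogonal group · singular value decomposition.

**Mathematics Subject Classification (2010)** 65K05 · 90C30 · 15A23.

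## 1 Introduction.

Our goal is to simplify the convergence theory of two methods for writing a given matrix $A\in\mathbb{R}^{n\times n}$ as $BB^\top$, with $B\in\mathbb{R}^{n\times r}$ entrywise nonnegative. Following Groetzner and Dür [3], one starts from any factorization $A=LL^\top$ with $L\in\mathbb{R}^{n\times r}$ and looks for an orthogonal $X$ such that $LX\ge0$. Behling, Lara and Oviedo [1] model this task by

$$\min_{X\in\mathbb{R}^{r\times r},\;Y\in\mathbb{R}^{n\times r}}\ \frac12\|LX-Y\|_F^2\quad\text{s.t.}\quad X^\top X=I,\quad Y\ge0. \tag{1}$$

Their method SAM minimizes alternately in $X$ and $Y$, and its variant SPAM adds a proximal term to the $X$-step. The unregularized iteration was used earlier for symmetric nonnegative factorization by Huang, Sidiropoulos and Swami [4].

The main theorem of [1], Theorem 1 there, states that every accumulation point of SPAM satisfies the Karush–Kuhn–Tucker (KKT) conditions of (1). Theorem 2 of [1] gives the same conclusion for SAM under the hypothesis $X_{k+1}-X_k\to0$. We prove both at once, without that hypothesis.

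Only one of the KKT conditions requires work, and it says that $L^\top YX^\top$ is symmetric. We know four existing routes to it.

- The proof in [1] establishes sufficient decrease of the objective and writes the first-order condition of the proximal subproblem. It then rearranges that condition and bounds the KKT residual through several norm estimates.
- The block descent argument, in the style of [2,9], passes to the limit in the subproblem. It then needs a first-order condition on the orthogonal group.
- The generalized power method of Journée, Nesterov, Richtárik and Sepulchre [5, Theorem 1 and Proposition 7] applies to $\frac12\|\max\{LX,0\}\|_F^2+\frac\beta2\|X\|_F^2$; see also Li [6]. One checks that this function is convex and continuously differentiable, and passes to the limit in an optimality gap. One then characterizes the maximizers of a linear function over the orthogonal group. This route also covers SAM, so we do not claim the removal of the hypothesis as a new fact.
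- SAM can be viewed as a method of alternating projections. The three-point property of a convex set (see Zhu and Li [10]) gives $Y_{k+1}-Y_k\to0$, and Noll [7, Theorem 1] then gives criticality in terms of the limiting subdifferential. It remains to translate this into the matrix equation by computing a normal cone.

Each route obtains the symmetry from an optimality condition. Our proof omits this step, because the algorithm produces an exactly symmetric matrix at every iteration, and it suffices to take its limit. The inequality that justifies this limit follows from the other KKT conditions, which all iterates satisfy, and from the Cauchy–Schwarz inequality.

The ingredients have precedents. The last route is the closest to ours: for SAM, our inequality (5) is the usual consequence of the three-point property, and pairing $X_k$ with $Y_{k-1}$ parallels [7]. The trace inequality that we reprove in one line underlies the orthogonal Procrustes problem [8]. The link between KKT equations and polar decompositions is central to [6]. The stacked matrices (3) appear in [1, (17)], where they serve to solve the subproblem. Our contribution is the direct argument assembled from these pieces.

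Section 2 records the KKT conditions and Section 3 states the algorithms. Section 4 contains the proof and some by-products, and Section 5 concludes. No cited result is used in the proofs.

## 2 Remarks on the problem

Throughout, $L\in\mathbb{R}^{n\times r}$ is arbitrary, $\mathcal{O}(r)$ is the group of orthogonal $r\times r$ matrices, and $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. Matrix inequalities and maxima are entrywise.

The conditions to be proved, numbered (9) in [1], are

$$L^\top Y-XY^\top LX=0, \tag{2a}$$

$$X^\top X=I, \tag{2b}$$

$$Y\ge0, \tag{2c}$$

$$Y-LX\ge0, \tag{2d}$$

$$(Y-LX)_{ij}\,Y_{ij}=0\quad\text{for all } i,j. \tag{2e}$$

Multiplying (2a) on the right by $X^\top$ shows that, for orthogonal $X$, *condition (2a) holds if and only if $L^\top YX^\top$ is symmetric.*

A solution of (2) is a KKT point of (1) in the usual sense, with multipliers $\Lambda=X^\top L^\top(LX-Y)$ and $\Theta=Y-LX$. Indeed, the stationarity equations $L^\top(LX-Y)=X\Lambda$ and $Y-LX=\Theta$ hold by construction. Multiplying (2a) on the left by $X^\top$ shows that $\Lambda$ is symmetric, and (2b)–(2e) give feasibility, $\Theta\ge0$ and complementarity.

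## 3 The algorithmic framework.

We state the two methods as one scheme. The choice $\beta=0$ gives SAM [1, Algorithm 1], and $\beta=1/\alpha$ gives SPAM with parameter $\alpha>0$ [1, Algorithm 2].

> **Algorithm 1** SAM and SPAM.
>
> **Require:** $L\in\mathbb{R}^{n\times r}$, $\beta\ge0$, $X_0\in\mathcal{O}(r)$ and $Y_0=\max\{LX_0,0\}$.
>
> For $k=0,1,2,\dots$
>
> 1. Take any singular value decomposition (SVD) $L^\top Y_k+\beta X_k=U_k\Sigma_kV_k^\top$, with $U_k,V_k\in\mathcal{O}(r)$.
> 2. Set $X_{k+1}=U_kV_k^\top$.
> 3. Set $Y_{k+1}=\max\{LX_{k+1},0\}$.

*Every iterate satisfies (2b)–(2e).* This is because $X_k$ is orthogonal and, for real $t$, the number $y=\max\{t,0\}$ satisfies $y\ge0$, $y\ge t$ and $(y-t)y=0$.

We shall use the notation

$$K=\begin{bmatrix}L\\ \sqrt\beta\,I\end{bmatrix},\qquad Z_k=\begin{bmatrix}Y_k\\ \sqrt\beta\,X_k\end{bmatrix},\qquad\text{so that}\qquad K^\top Z_k=U_k\Sigma_kV_k^\top. \tag{3}$$

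## 4 Convergence analysis.

The following statement contains Theorems 1 and 2 of [1].

**Theorem 1** *Let $\{(X_k,Y_k)\}$ be generated by Algorithm 1 with any fixed $\beta\ge0$. Then the sequence is bounded, and each of its accumulation points satisfies (2). In particular, if the sequence converges, its limit is a KKT point of (1).*

*Proof* Since $|\max\{t,0\}|\le|t|$, we have $\|Z_k\|_F\le\|KX_k\|_F=\|K\|_F$. As $X_k\in\mathcal{O}(r)$, the sequence is bounded. We claim that

$$\|Z_k\|_F^2=\langle Z_k,KX_k\rangle\le\langle Z_k,KX_{k+1}\rangle\le\langle Z_k,Z_{k+1}\rangle. \tag{4}$$

The two outer relations hold because $\langle Z_k,Z_j-KX_j\rangle=\langle Y_k,Y_j-LX_j\rangle$ is zero for $j=k$ by (2e), and nonnegative for $j=k+1$ by (2c) and (2d). For the middle one, write the SVD in (3) as $\sum_i\sigma_iu_iv_i^\top$. Then $\langle Z_k,KX\rangle=\sum_i\sigma_i\,u_i^\top Xv_i$ for every $X$, and $u_i^\top X_kv_i\le1=u_i^\top X_{k+1}v_i$ by Cauchy–Schwarz and Step 2.

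Expanding the square and using (4), we get

$$\|Z_{k+1}-Z_k\|_F^2\le\|Z_{k+1}\|_F^2-\|Z_k\|_F^2. \tag{5}$$

The right-hand sides telescope and $\{Z_k\}$ is bounded, so $Z_{k+1}-Z_k\to0$.

Now let $(X_k,Y_k)\to(X^*,Y^*)$ along a subsequence. Along it, $Z_{k-1}$ has the same limit as $Z_k$, and hence

$$U_{k-1}\Sigma_{k-1}U_{k-1}^\top=K^\top Z_{k-1}X_k^\top\ \longrightarrow\ L^\top Y^*(X^*)^\top+\beta I. \tag{6}$$

The matrices on the left are symmetric. Therefore $L^\top Y^*(X^*)^\top$ is symmetric, which is (2a). Conditions (2b)–(2e) hold at every iterate and pass to the limit. □

The same two facts, (5) and the identity in (6), also give a rate for the residual and the finite termination statement of [1, Proposition 1].

**Corollary 1** *In the setting of Theorem 1, let $R_k=L^\top Y_k-X_kY_k^\top LX_k$. Then*

$$\sum_{k=1}^\infty\|R_k\|_F^2\le4\left(\|L\|_2^2+\beta\right)\|LX_0-Y_0\|_F^2, \tag{7}$$

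*so $\min_{1\le k\le N}\|R_k\|_F=O(N^{-1/2})$. Moreover, if $X_{k+1}=X_k$ for some $k$, then $(X_k,Y_k)$ satisfies (2).*

*Proof* Put $E=K^\top(Z_{k+1}-Z_k)X_{k+1}^\top$. By (3) and Step 2,

$$E=L^\top Y_{k+1}X_{k+1}^\top+\beta I-U_k\Sigma_kU_k^\top,$$

so $E-E^\top=R_{k+1}X_{k+1}^\top$. Hence $\|R_{k+1}\|_F\le2\|K\|_2\|Z_{k+1}-Z_k\|_F$. Since $\|K\|_2^2=\|L\|_2^2+\beta$ and $\|Z_j\|_F^2=\|Y_j\|_F^2+\beta r$, inequality (5) yields

$$\|R_{k+1}\|_F^2\le4\left(\|L\|_2^2+\beta\right)\left(\|Y_{k+1}\|_F^2-\|Y_k\|_F^2\right). \tag{8}$$

Summing over $k$ gives (7), because $\|Y_k\|_F\le\|L\|_F=\|LX_0\|_F$ and, by (2e), $\|LX_0\|_F^2-\|Y_0\|_F^2=\|LX_0-Y_0\|_F^2$. Finally, if $X_{k+1}=X_k$, then $Y_{k+1}=Y_k$, and (8) gives $R_k=R_{k+1}=0$. □

*Remark 1* The experiments in [1] vary the proximal parameter with $k$. Both results extend to any weights $\beta_k\in[0,\bar\beta]$ with $\bar\beta<\infty$. Indeed, (5) and (8) concern a single step, so they hold with $\beta=\beta_k$. Thus $\|Y_k\|_F$ is nondecreasing, and (7) holds with $\bar\beta$ in place of $\beta$. It follows that $R_k\to0$, which gives (2a) at every accumulation point.

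*Remark 2* The hypothesis $X_{k+1}-X_k\to0$ of [1, Theorem 2] can fail. Let $\beta=0$ and $\operatorname{rank}(L)<r$, as happens whenever $r>n$. At every step the smallest singular value $\sigma_r$ is zero, so replacing $u_r$ by $-u_r$ gives another SVD. The two resulting choices of $X_{k+1}$ differ by $2u_rv_r^\top$, which has Frobenius norm $2$. One of them therefore satisfies $\|X_{k+1}-X_k\|_F\ge1$. Theorem 1 applies even if this choice is made at every step.

## 5 Concluding remarks

The convergence theorem of [1] reduces to the chain (4) and the limit (6). The argument does not involve the objective function of (1), and it does not require the proximal weight to be positive.

As in [1], the conclusion concerns stationarity of accumulation points. We do not assert that the whole sequence converges, or that an accumulation point yields a completely positive factorization.
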